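# Probabilities of Sentences: A Limit to Guarded Successor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarded Successor (GS) is a decidable temporal logic whose data values can be sentences, seen as elements of a countable atomless Boolean algebra. We ask how much it can be told about the probabilities of these sentences. Suppose that no complete theory has positive probability. We prove that realizability becomes undecidable after adding *any* predicate that holds throughout one interval of probabilities and fails throughout another, whatever it does elsewhere. For a general measure, the infimum of the errors with which a finite-valued estimate of probability can be added decidably is half the mass of the diffuse part. For the fair-coin measure we classify all extensions by finitely many relations that depend only on probabilities. Either the extension is interdefinable with the probability modulo an odd number, and GS stays decidable, or satisfiability is $\Sigma^1_1$-hard with a single stream. The decidable extensions can take their own sentences as data.

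## 1 Introduction

A program that receives sentences as data needs some way to inspect them. Asor's temporal logic GS [3] gives it the first-order theory of their Boolean algebra (BA), the Lindenbaum–Tarski algebra (LTA). A specification can then require that a command be rejected unless it implies a safety condition. The decision procedure iterates a recurrence relation until it stabilizes. It applies to any decidable *weakly $\omega$-categorical* theory, meaning one with finitely many inequivalent formulas over any finite set of free variables and constants.

This leaves room for more structure on the sentences, and the application to AI safety proposed in [3] suggests probability. One would like to reject a command when failure is likely, and tolerate it when failure is merely possible. We show that, for diffuse measures, no approximation of this test can be added decidably. We then determine what can be added for the fair-coin measure. The longer proofs are in the appendix.

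### 1.1 Approximate Probabilities

Call a probability measure on sentences *diffuse* if it gives every complete theory probability zero. Let $L$ be a predicate that holds of all sentences of probability above $0.99$ and of none of probability below $0.01$. Between these bounds $L$ is arbitrary. It need not be monotone, and it may distinguish sentences of equal probability.

Theorem 9 shows that GS realizability is undecidable for every such $L$, and likewise for any other two intervals. Theorem 10 treats arbitrary measures. If the diffuse part has mass $c$, then finite-valued estimates with error below $c/2$ always give undecidability, and every error above $c/2$ can be achieved decidably.

Undecidability results for probability logics, such as those of Abadi and Halpern [1] and Speranski [14], use exact arithmetic on probabilities. Here no exact value is available. We show instead that the two bounds alone prevent a specific recurrence relation from stabilizing.

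### 1.2 Exact Probabilities

Now take the fair-coin measure. On propositional sentences it is the fraction of satisfying assignments, and an analogue exists on every countable atomless LTA. Its values $k/2^n$ have well-defined residues modulo any odd $m$. Predicates for these residues, such as "the number of models is divisible by 3", keep GS decidable.

Theorem 15 shows that there are no other examples. A finite family of relations that depend only on probabilities either has exactly the expressive power of one odd modulus, or makes GS undecidable even without inputs. In this class of extensions, Asor's hypothesis of weak $\omega$-categoricity is therefore necessary for decidability. The proof also identifies all closed groups of homeomorphisms of the Cantor space that contain the measure-preserving ones (Corollary 17).

Finally, Theorem 18 gives a decidable version of GS whose data values are its own sentences and which can read their fair-coin probabilities modulo every odd number.

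## 2 Boolean Algebras, Measures and Specifications

Throughout, $\mathcal B$ is a countable atomless BA. As in [3], we write $x\cup y$, $xy$ and $x'$ for join, meet and complement. A *simple Boolean function* (SBF) is a Boolean combination of variables, $0$ and $1$. A *minterm* of a tuple is a meet containing each of its entries or that entry's complement.

An *expansion* is $\mathcal B$ with additional relations. Formulas may contain elements of $\mathcal B$ as constants. We say *0-definable* when only the constants $0,1$ are used.

### 2.1 Measures

**Definition 1.** A *measure* is a finitely additive map $\mu:\mathcal B\to[0,\infty)$. It is a *probability measure* if $\mu(1)=1$. It is *diffuse* if, for every $\delta>0$, the element $1$ is a finite join of elements of measure less than $\delta$.

Every measure extends to a Borel measure on the Stone space, whose points are the ultrafilters (in an LTA, the complete theories). It is thus a countable sum of point masses plus a measure $\nu$ without point masses. By compactness, $\nu$ is diffuse. We call $\nu(1)$ the *diffuse mass* of $\mu$.

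**Definition 2.** Enumerate $\mathcal B$ as $s_1,s_2,\dots$, allowing repetitions. The *fair-coin measure* of the enumeration has $\mu(1)=1$, and whenever $s_{n+1}$ cuts a minterm of $s_1,\dots,s_n$ into two nonzero parts, it gives them equal measure.

In an LTA this is the law of a complete theory obtained by tossing a coin for each sentence that is still undecided. Compare Demski's logical prior [6].

Since $\mathcal B$ is atomless, every nonzero minterm is eventually cut. The nonzero minterms thus form a full binary tree of *cells* $a_w$, for $w\in\{0,1\}^*$, which generate $\mathcal B$ and satisfy $\mu(a_w)=2^{-|w|}$. So every fair-coin measure is isomorphic to the uniform measure on the clopen subsets of $\{0,1\}^{\mathbb N}$. Put $H=\mathbb Z[1/2]$. Subdividing into cells gives:

$$\text{if } h\in H \text{ and } 0\le h\le\mu(x),\text{ then }\mu(u)=h\text{ for some }u\le x. \tag{S}$$

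For odd $m\ge1$, let $\mu_m(x)$ be the class of $\mu(x)$ in $H/mH\cong\mathbb Z/m$. Let $\mathcal B_m$ be the expansion by the $m$ predicates $\mu_m(x)=j$.

### 2.2 Specifications

**Definition 3.** Fix an expansion and finitely many *streams* $\mathbb N\to\mathcal B$, divided into inputs $X$ and outputs $Y$. A *basic formula* has the form $\forall t\ge k.\,\psi$, where $\psi$ is a first-order formula in the stream values at times $t-k,\dots,t$ and at finitely many fixed times. A *specification* is a Boolean combination of basic formulas.

A specification is *satisfiable* if some streams satisfy it. It is *realizable* if some function from inputs to outputs satisfies it for all inputs, with $Y_t$ depending only on $X_0,\dots,X_t$. It is *simple* if it has the form
$$\psi_0(Y_0)\wedge\forall t\ge1.\,\psi(Y_{t-1},X_t,Y_t).$$

This is the collapsed fragment of [3], with every output allowed to read every input. In our algorithms, constants are presented by their joint quantifier-free type. For $\mathcal B_m$ this type is computable from their descriptions as joins of cells. Each hardness reduction uses a fixed finite set of constants, so it needs no effectiveness assumption on the measure or the added relations.

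The next lemma is the form of [3, Corollary 38] that we need.

**Lemma 4.** *Consider an expansion by finitely many relations. Suppose that the quantifier-free types of $n$-tuples can be listed effectively from $n$. Suppose also that every $(n+1)$-type extending the type of a tuple is realized by extending that tuple. Then the expansion is $\omega$-categorical, and satisfiability and realizability over it are decidable.*

**Lemma 5.** *Lemma 4 applies to each $\mathcal B_m$, and to the expansion of $\mathcal B$ by finitely many distinct ultrafilters.*

*Proof.* In $\mathcal B_m$, a type records which minterms are nonzero and their residues, which sum to $1$. Every coset of $mH$ in $H$ is dense in $\mathbb R$. By (S), any nonzero $x$ therefore splits into two nonzero parts with any prescribed residues summing to $\mu_m(x)$.

With ultrafilters, a type records which minterms are nonzero and which one belongs to each ultrafilter. By atomlessness, any nonzero element splits into two nonzero parts with its ultrafilters distributed as prescribed.

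In both cases these splittings realize every such description, and every extension of it. ∎

The homogeneity of these structures is not new. Niemiec [12] studies homogeneous measures with values in countable and finite groups, and Kechris and Rosendal [8] treat the fair-coin measure itself as a Fraïssé limit.

## 3 Approximate Probabilities

### 3.1 Recurrences That Do Not Stabilize

Let $\Phi(S;p)$ be a first-order formula in a tuple $p$ and a relation symbol $S$ of the same arity, with $S$ occurring only positively. Its stages are
$$S^\alpha=\Big\{p:\Phi\Big(\bigcup_{\beta<\alpha}S^\beta;p\Big)\Big\}.$$

**Proposition 6.** *If $S^0\subsetneq S^1\subsetneq S^2\subsetneq\cdots$ for some such formula over an expansion, then realizability over that expansion is undecidable. This holds already for simple specifications without data quantifiers.*

The idea is to use the stages as numbers, through Moschovakis's stage comparison theorem [11]. Przybyłek [13, Theorem 2.6] argues in this way for least fixed-point logic. Our proof adapts the argument to GS.

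### 3.2 A Recurrence for Every Coloring

A *definable coloring* is a map $\kappa$ from $\mathcal B$ to a finite set whose fibers are definable in the given expansion.

**Definition 7.** For triples $s,t\in\mathcal B^3$, let $E_0(s,t)$ mean that $\kappa(s_1)=\kappa(t_1)$ and $(s_1=0\leftrightarrow t_1=0)$. Put
$$
\begin{aligned}
E_{n+1}(s,t):={}&E_0(s,t)\wedge\bigwedge_F E_n(F(s),F(t))\\
&\wedge\ \forall u\exists v.\,E_n((s_1,s_2,u),(t_1,t_2,v))\\
&\wedge\ \forall v\exists u.\,E_n((s_1,s_2,u),(t_1,t_2,v)),
\end{aligned}
$$
where $F$ ranges over the finitely many maps $\mathcal B^3\to\mathcal B^3$ whose coordinates are SBFs.

This describes a three-pebble game in which Boolean operations may be applied to the pebbles. The connection between pebble games and bounded inductions is standard; see Kolaitis and Vardi [9] and Bhaskar and Kruckman [4]. Our main step is to connect the game with a measure that is absent from the language.

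**Theorem 8.** *Let $\kappa$ be a definable coloring, $\nu$ a diffuse measure, and $\eta>0$. Suppose that $\kappa(x)\ne\kappa(y)$ whenever $\nu(x)<\eta$ and $\nu(y')<\eta$. Then $E_0\supsetneq E_1\supsetneq\cdots$. Hence the expansion is not weakly $\omega$-categorical, and realizability of simple specifications without data quantifiers is undecidable.*

To see the idea, suppose that the recurrence stabilizes. Among elements equivalent to almost-null elements, take one, $y$, of nearly maximal measure. With only finitely many equivalence classes, there is a scale at which every small element is equivalent to a far smaller one. This lets us cover $1$ by pieces that, by maximality, add almost nothing to $y$ in total. So $y$ has almost full measure, contrary to the hypothesis.

### 3.3 Thresholds and Estimates

**Theorem 9.** *Let $\mu$ be a diffuse probability measure and let $I,J\subseteq(0,1)$ be nonempty open intervals. Let $L\subseteq\mathcal B$ contain every $x$ with $\mu(x)\in I$ and no $x$ with $\mu(x)\in J$. Then realizability over $(\mathcal B,L)$ is undecidable, already for simple specifications without data quantifiers.*

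*Proof.* The values of $\mu$ are dense in $[0,1]$, so $I$ and $J$ are disjoint. Complementing $L$ if necessary, assume that $I$ lies to the left of $J$. Partial joins of a sufficiently fine partition give $z\le w$ with $\mu(z)\in I$ and $\mu(w)\in J$.

Color $x$ by the truth value of $L(z\cup xw)$. If $\mu(x)<\eta$, then $\mu(z\cup xw)$ is within $\eta$ of $\mu(z)$. If $\mu(y')<\eta$, then $\mu(z\cup yw)$ is within $\eta$ of $\mu(w)$. For small $\eta$ the colors differ, and Theorem 8 applies. ∎

An *estimate of $\mu$ with error $\gamma$* is a map $e:\mathcal B\to\mathbb R$ with finite range such that $|e(x)-\mu(x)|\le\gamma$ for all $x$. We add it to $\mathcal B$ through predicates for its fibers.

**Theorem 10.** *Let $\mu$ be a probability measure with diffuse mass $c$.*

1. *If $\gamma<c/2$, then every estimate with error $\gamma$ makes realizability undecidable.*
2. *If $\gamma>c/2$, then some estimate with error $\gamma$ is 0-definable from finitely many ultrafilters. Satisfiability and realizability with this estimate are decidable, given the types of the constants in the expansion by these ultrafilters.*

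*Proof.* (1) Let $\nu$ be the diffuse part, and choose $\eta>0$ with $4\eta<c-2\gamma$. Take finitely many ultrafilters such that the remaining point masses total less than $\eta$. Take $z$ belonging to all of them with $\nu(z)<\eta$. Then $\nu(u)\le\mu(u)<\nu(u)+\eta$ for all $u\le z'$.

Color $x$ by $e(xz')$. If $\nu(x)<\eta$ and $\nu(y')<\eta$, then $\mu(xz')<2\eta$ and $\mu(yz')>c-2\eta$. These measures differ by more than $2\gamma$, so the colors differ. Apply Theorem 8.

(2) Choose ultrafilters $p_1,\dots,p_k$, with masses $w_1,\dots,w_k$, such that $\rho=1-\sum_iw_i\le2\gamma$. Put $e(x)=\rho/2+\sum_{i:\,x\in p_i}w_i$. Its error is at most $\rho/2$, and Lemma 5 applies. ∎

For a diffuse probability measure, then, no decidable extension has an estimate with smaller worst-case error than the constant $1/2$.

**Remark 11.** The undecidability need not come from the data theory. For the fair-coin measure, the first-order theory of $\mathcal B$ with the relation $\mu(x)\le\mu(y)$ is decidable. By (S), a quantifier over $\mathcal B$ can be replaced by quantifiers over the measures of the new minterms, in the manner of Feferman and Vaught [7]. This reduces the theory to that of $(H,+,<,1)$, which is decided by finite automata reading binary expansions.

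## 4 Exact Probabilities

In this section $\mu$ is the fair-coin measure.

### 4.1 Numerical Relations

**Definition 12.** A relation on $\mathcal B$ is *numerical* if its truth on a tuple depends only on the measures of the tuple's minterms.

Examples are thresholds, comparisons, independence and residues. No regularity or computability is required.

Fix an expansion $\mathcal M$ by finitely many numerical relations. Let
$$\Delta_n=\Big\{v\in H^n: v_i>0\text{ for all }i,\ \sum_i v_i=1\Big\}.$$
Split each relation according to which minterms are nonzero. This gives finitely many 0-definable relations on partitions $(z_1,\dots,z_n)$ of $1$ into nonzero parts, and they determine the original relations. Each has the form $r(\mu(z_1),\dots,\mu(z_n))=1$ for a function $r:\Delta_n\to\{0,1\}$. We call these functions the *tables* of $\mathcal M$.

For disjoint nonzero $x,y$, let $\sigma(x,y)$ say that exchanging $x$ and $y$ is never noticed. Precisely, for each of these relations, each $i\ne j$, and each partition with $x<z_i$ and $y<z_j$, moving $x$ to $z_j$ and $y$ to $z_i$ preserves the truth value. The relation $\sigma$ is 0-definable in $\mathcal M$.

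**Lemma 13.** *There are $\varepsilon>0$ and an integer $m\ge0$, either zero or odd, such that:*

1. *every table satisfies $r(v)=r(w)$ whenever $v,w\in\Delta_n$ and $v-w\in(mH)^n$;*
2. *for disjoint nonzero $x,y$ of measure less than $\varepsilon$, we have $\sigma(x,y)$ iff $\mu(x)-\mu(y)\in mH$.*

For $m$ zero or odd, let $G_m$ be the group of automorphisms $g$ of $\mathcal B$ with $\mu(gx)-\mu(x)\in mH$ for all $x$. Thus $G_0$ is the measure-preserving group, and $G_m=\operatorname{Aut}(\mathcal B_m)$ for odd $m$.

**Lemma 14.** *The groups $G_m$ are pairwise distinct, and $\operatorname{Aut}(\mathcal M)=G_m$ for the $m$ of Lemma 13.*

*Proof.* Of two distinct indices, one, say $k$, satisfies $kH\not\subseteq lH$, where $l$ is the other. Then $k$ is odd. Take $x,y\notin\{0,1\}$ with $\mu(x)-\mu(y)=k2^{-N}$ for a large $N$. They have the same type in $\mathcal B_k$. By Lemma 5 and back-and-forth, some $g\in G_k$ maps $x$ to $y$, and $g\notin G_l$.

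Part 1 of Lemma 13 gives $G_m\subseteq\operatorname{Aut}(\mathcal M)$. Conversely, let $g\in\operatorname{Aut}(\mathcal M)$. Take a partition into elements of measure less than $\varepsilon$, and choose $N$ so that the cells of depth $N$ refine its preimage under $g$.

Distinct cells $a,b$ of depth $N$ have equal measure, so $\sigma(a,b)$ holds, and hence so does $\sigma(ga,gb)$. By part 2, $\mu(ga)\equiv\mu(gb)$ modulo $mH$. Summing over all $b$ gives $2^N\mu(ga)\equiv1$. Since $mH$ is closed under halving, $\mu(ga)\equiv\mu(a)$. This holds for all large $N$, so $g\in G_m$. ∎

### 4.2 The Dichotomy

**Theorem 15.** *Let $\mathcal M$ be an expansion by finitely many relations that are numerical for the fair-coin measure. Exactly one of the following holds.*

1. *For a unique odd $m$, the structures $\mathcal M$ and $\mathcal B_m$ have the same 0-definable relations. Then $\mathcal M$ is $\omega$-categorical, and satisfiability and realizability over it are decidable.*
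2. *Satisfiability and realizability over $\mathcal M$ are $\Sigma^1_1$-hard, already for simple specifications with one output stream and no inputs. Data quantifiers are allowed here.*

Congruence constraints on integer data are known to preserve decidability in temporal logic; see Demri [5] and, for synthesis, Winkler [15]. The content of Theorem 15 is the converse for probabilities of sentences: every finite numerical extension that is not definable from one congruence is undecidable.

**Remark 16.** In case 2, the proof gives a formula $\phi(x,y)$ that has sequences of every finite length but no infinite sequence. So the passage from finite to infinite sequences used in [3] fails there. The formulas "a sequence of length $n$ starts at $x$" cannot stabilize, and $\mathcal M$ is not weakly $\omega$-categorical.

**Corollary 17.** *The closed subgroups of $\operatorname{Homeo}(\{0,1\}^{\mathbb N})$ that contain all homeomorphisms preserving the uniform measure are exactly $G_0$ and the groups $G_m$ for odd $m$.*

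*Proof.* By Stone duality the ambient group is $\operatorname{Aut}(\mathcal B)$ with pointwise convergence, in which each $G_m$ is closed. A closed subgroup $G$ is the intersection of the groups $\operatorname{Aut}(\mathcal B,R)$, where $R$ ranges over its orbits on tuples.

Two tuples with the same minterm measures differ by a permutation of the cells of some depth, which extends to an element of $G_0$. So if $G\supseteq G_0$, each $R$ is numerical, and Lemma 14 gives $G=\bigcap_iG_{m_i}$. Finally, $\bigcap_im_iH$ is either $0$ or $mH$ for an odd $m$. ∎

For comparison, Le Roux [10] proved that on a compact triangulable manifold the volume-preserving elements form a maximal closed subgroup of the identity component of the homeomorphism group.

### 4.3 Probabilities of the Language's Own Sentences

Take infinitely many stream names and the predicates $\mu_m(x)=j$ for all odd $m$. A *sentence* is a specification whose constants, other than $0,1$, have the form $\{\chi\}$ for previously formed sentences $\chi$. This is the curly-bracket construction of [3].

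We form the LTA by identifying sentences that are satisfied by the same streams. (In [3], specifications are also viewed as sets of realizing functions. We use the stream reading.) Write sentences over a finite alphabet, and enumerate them by length and then lexicographically.

**Theorem 18.** *There is a computable map $\chi\mapsto[\![\chi]\!]$ from sentences to $\mathcal B$ with the following property. When $\{\chi\}$ is interpreted as $[\![\chi]\!]$, the map induces an isomorphism from the LTA onto $\mathcal B$ that carries the fair-coin measure of the enumeration to $\mu$. Satisfiability and realizability of sentences are decidable.*

Taken together, the residues determine the probability exactly. This language can therefore distinguish any two of its sentences that have different probabilities by a residue predicate. Nevertheless, by Theorem 9, adding any single predicate that separates the very likely sentences from the very unlikely ones makes it undecidable.

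## 5 Conclusion

For a diffuse measure, no extension of GS with decidable realizability can separate two intervals of probability. For a general measure, the diffuse mass determines how well finite-valued estimates can do. For the fair-coin measure, the finite numerical extensions that remain decidable are exactly those given by an odd modulus, and they are compatible with self-reference.

The reductions in Section 3 use input streams. We leave open whether every predicate covered by Theorem 9 also makes input-free satisfiability undecidable. Theorem 15 shows that it does when the measure is fair-coin and the predicate is numerical.

## References

1. M. Abadi and J. Y. Halpern. Decidability and expressiveness for first-order logics of probability. *Information and Computation* 112, 1994.
2. R. Alur and T. A. Henzinger. A really temporal logic. *Journal of the ACM* 41, 1994.
3. O. Asor. Guarded Successor: A Novel Temporal Logic. arXiv:2407.06214, 2024.
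4. S. Bhaskar and A. Kruckman. Tameness in least fixed-point logic and McColm's conjecture. arXiv:1708.00148.
5. S. Demri. LTL over integer periodicity constraints. *Theoretical Computer Science* 360, 2006.
6. A. Demski. Logical prior probability. *Artificial General Intelligence*, 2012.
7. S. Feferman and R. L. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47, 1959.
8. A. S. Kechris and C. Rosendal. Turbulence, amalgamation and generic automorphisms of homogeneous structures. arXiv:math/0409567.
9. Ph. G. Kolaitis and M. Y. Vardi. Fixpoint logic vs. infinitary logic in finite-model theory. *LICS*, 1992.
10. F. Le Roux. On closed subgroups of the group of homeomorphisms of a manifold. *Journal de l'École polytechnique, Mathématiques* 1, 2014.
11. Y. N. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.
12. P. Niemiec. Automorphism groups of measures on the Cantor space. Part II: Abstract homogeneous measures. arXiv:2506.20797.
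13. M. R. Przybyłek. Beyond sets with atoms: definability in first order logic. arXiv:2003.04803.
14. S. O. Speranski. Quantifying over events in probability logic: an introduction. *Mathematical Structures in Computer Science* 27, 2017.
15. S. Winkler. First-order LTLf synthesis with lookback. arXiv:2508.18149.

## Appendix: Proofs

### Proof of Lemma 4

There are finitely many quantifier-free $n$-types, because there are finitely many relations and finitely many SBFs in $n$ variables. The extension property gives effective quantifier elimination, and hence $\omega$-categoricity.

Given a specification, form a finite game. A position records:

- the time, until it exceeds all lookbacks and fixed times in the specification;
- the joint type of the constants, the values at fixed times already passed, and the values within the largest lookback;
- the set of basic formulas violated so far.

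In each round one player extends the type by the new inputs, and the other extends it by the new outputs. The position is then updated. By the extension property, every such move can be carried out on any actual history with the recorded type. So winning strategies of either player transfer to actual streams.

The set of violated formulas only grows, and its final value determines the truth of the specification. This is a finite Büchi game, which is determined and solvable. For satisfiability, treat all streams as outputs. ∎

### Proof of Proposition 6

By a *recursion* we mean a finite system of rules $S_i(p)\Leftarrow\Phi_i(p)$, where the $\Phi_i$ are first-order formulas positive in all the $S_j$. Every recursion has a least solution.

*From recursions to specifications.* Let $\Psi$ be a sentence positive in the $S_j$. We construct a simple specification that is realizable iff $\Psi$ is false in the least solution.

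Put all formulas in negation normal form and consider the usual evaluation game. A position consists of a subformula and values for all variables. Prover moves at $\vee$ and $\exists$, and Refuter moves at $\wedge$ and $\forall$. At an atom $S_i(\dots)$, Prover has a single move, to $\Phi_i$ with the arguments passed to its variables. Any other literal has no moves, and belongs to Refuter if true and to Prover if false. Prover wins exactly the plays that end at a position of Refuter.

If $\Psi$ is true, Prover wins by decreasing the ordinal stage at each unfolding. If it is false, Refuter wins by keeping the current formula false.

Code the subformula by coordinates in $\{0,1\}$, leaving some code unused. Positions become tuples over $\mathcal B$. The set $\mathit{Ref}$ of Refuter's positions and the relation $\mathit{Move}$ are quantifier-free definable. Require $Y_0$ to be the initial position, with all variables set to $0$, and require for all $t\ge1$:
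$$\mathit{Ref}(Y_{t-1})\to\mathit{Move}(Y_{t-1},Y_t),$$
$$\big(\neg\mathit{Ref}(Y_{t-1})\wedge\mathit{Move}(Y_{t-1},X_t)\big)\to Y_t=X_t.$$

A winning strategy of Refuter realizes this specification. If the input is ever an illegal move at a position of Prover, the output switches permanently to the unused code. Conversely, inputs that follow a winning strategy of Prover force any output function to violate the specification.

*From counter machines to recursions.* Let $|p|$ be the least $\alpha$ with $p\in S^\alpha$, or $\infty$ if there is none. By hypothesis every finite value occurs. This includes $0$, since $S^0=\emptyset$ would give $S^1=S^0$.

The stage comparison theorem [11, Theorem 2A.2] states that the relations
$$p\preceq q\iff |p|<\infty\text{ and }|p|\le|q|,\qquad p\prec q\iff|p|<|q|$$
are components of the least solution of a recursion. Fix one, and put
$$\mathit{Zero}(p):=\Phi(\emptyset;p),\qquad \mathit{Succ}(p,q):=p\prec q\wedge\Phi(\{u:u\preceq p\};q).$$
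These formulas are positive in $\prec$ and $\preceq$. The first says that $|p|=0$. The second says that $|p|<\infty$ and $|q|=|p|+1$.

Given a two-counter machine, add a relation $C_\ell(p,q)$ for each control state $\ell$. For the initial state, derive $C_\ell(p,q)$ from $\mathit{Zero}(p)\wedge\mathit{Zero}(q)$. For a transition from $\ell$ to $k$ acting on the first counter, derive $C_k(p,q)$ from:

- $\exists u.\,C_\ell(u,q)\wedge\mathit{Succ}(u,p)$, for an increment;
- $\exists u.\,C_\ell(u,q)\wedge\mathit{Succ}(p,u)$, for a decrement;
- $C_\ell(p,q)\wedge\mathit{Zero}(p)$, for a zero test.

Treat the second counter symmetrically. By induction on derivations and on runs, $C_\ell(p,q)$ holds in the least solution iff $|p|$ and $|q|$ are finite and the configuration $(\ell,|p|,|q|)$ is reachable.

Take $\Psi=\exists p,q.\,C_{\mathrm{halt}}(p,q)$. The resulting specification is realizable iff the machine does not halt. ∎

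### Proof of Theorem 8

By induction, each $E_n$ is an equivalence relation with finitely many classes. Indeed, the $E_{n+1}$-class of a triple is determined by its $E_0$-class, finitely many $E_n$-classes, and one set of $E_n$-classes. Also $E_{n+1}\subseteq E_n$, since the identity is one of the maps $F$.

The complements of the $E_n$ are the finite stages of a positive formula. So by Proposition 6 it suffices to show that the chain never stabilizes. Suppose that $E:=E_n=E_{n+1}$, and let $T$ be the number of its classes.

*Two closure properties.* Write $(x,u)\equiv(y,v)$ for $E((x,u,0),(y,v,0))$, and write $x\equiv y$ for $(x,0)\equiv(y,0)$. If $x\equiv y$, then $\kappa(x)=\kappa(y)$. We also have:

(a) If $(x,u)\equiv(y,v)$, then $x\cup u\equiv y\cup v$.

(b) If $x\equiv y$ and $u_1\cup\dots\cup u_N=1$, then there are $v_1,\dots,v_N$ with $v_1\cup\dots\cup v_N=1$ and $(x,u_j)\equiv(y,v_j)$ for all $j$.

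Property (a) holds because $E$ is closed under the maps $F$.

For (b), let $U_j$ and $V_j$ be the joins of the first $j$ elements on each side. We maintain $(x,U_j)\equiv(y,V_j)$, starting from $U_0=V_0=0$. The quantifier clause gives $v_{j+1}$ with
$$E((x,U_j,u_{j+1}),(y,V_j,v_{j+1})).$$
Applying $(p,q,r)\mapsto(p,r,0)$ gives $(x,u_{j+1})\equiv(y,v_{j+1})$. Applying $(p,q,r)\mapsto(p,q\cup r,0)$ maintains the invariant. At the end, $(p,q,r)\mapsto(q',0,0)$ gives $0=U_N'\equiv V_N'$. Since $E\subseteq E_0$, we get $V_N=1$.

*Choosing a pair.* For $\delta>0$ put
$$f(\delta)=\sup\{\nu(y): x\equiv y\text{ for some }x\text{ with }\nu(x)<\delta\},\qquad f_0=\inf_{\delta>0}f(\delta).$$
The function $f$ is finite and nondecreasing. Set $\delta_0=\eta$. For $i=0,\dots,T$ in turn, fix a cover of $1$ by $N_i$ elements of measure less than $\delta_i$, and then choose $0<\delta_{i+1}<\delta_i$ with
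$$f(2\delta_{i+1})<f_0+\frac{\eta}{2N_i}. \tag{1}$$
Since $f(\delta_{T+1})\ge f_0$, there are $x\equiv y$ with
$$\nu(x)<\delta_{T+1},\qquad \nu(y)>f_0-\frac{\eta}{2N_i}\quad\text{for all }i\le T. \tag{2}$$

*Choosing a scale.* For $u\in\mathcal B$ let
$$\ell(u)=\inf\{\nu(u^*):(x,u^*)\equiv(x,u)\}.$$
This function takes at most $T$ values. So one of the $T+1$ disjoint intervals $[\delta_{i+1},\delta_i)$ contains none of them. Fix such an $i$.

Let $u_1,\dots,u_{N_i}$ be the cover chosen for $\delta_i$, and take $v_1,\dots,v_{N_i}$ from (b). For each $j$ we have $\ell(u_j)\le\nu(u_j)<\delta_i$, and therefore $\ell(u_j)<\delta_{i+1}$. Choose $u_j^*$ with $\nu(u_j^*)<\delta_{i+1}$ and
$$(x,u_j^*)\equiv(x,u_j)\equiv(y,v_j).$$
By (a), $x\cup u_j^*\equiv y\cup v_j$. The left side has measure less than $2\delta_{i+1}$, so $\nu(y\cup v_j)\le f(2\delta_{i+1})$. Now (1) and (2) give
$$\nu(v_jy')=\nu(y\cup v_j)-\nu(y)<\frac{\eta}{N_i}.$$
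The $v_j$ cover $1$, so summing gives $\nu(y')<\eta$. But $\nu(x)<\eta$ and $\kappa(x)=\kappa(y)$, contrary to the hypothesis. ∎

### Proof of Lemma 13

Let $e_i$ denote the $i$-th unit vector. A *$d$-step* adds $d(e_i-e_j)$ to a vector, for some $i\ne j$. For positive $a,b\in H$, let $P(a,b)$ say that
$$r(v)=r\big(v+(b-a)(e_i-e_j)\big)$$
for every table $r$, all $i\ne j$, and all $v\in\Delta_n$ with $v_i>a$ and $v_j>b$.

For disjoint nonzero $x,y$ we have $\sigma(x,y)$ iff $P(\mu(x),\mu(y))$. Indeed, by (S), each such $v$ is the vector of measures of a partition with $x<z_i$ and $y<z_j$.

The statement $P(a,a)$ always holds. If there is $\varepsilon>0$ such that $P(a,b)$ implies $a=b$ for all $a,b<\varepsilon$, then the lemma holds with $m=0$. So assume that $P(a,b)$ holds for arbitrarily small $a\ne b$.

Let $\Lambda\subseteq\mathbb Z^n$ consist of the vectors with coordinate sum zero. If $\delta>0$ and $v-w\in\delta\Lambda$, then $v$ can be joined to $w$ by $\delta$-steps that keep each coordinate between its values at $v$ and at $w$. To do so, repeatedly move $\delta$ from a coordinate that is too large to one that is too small. Call this a *box walk*.

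Call $d\in H$ a *period* if no $d$-step between points of $\Delta_n$ changes the value of any table. The set of periods is closed under negation.

*Claim. If $P(a,b)$ and $a+b<1$, then $b-a$ is a period.*

Fix a table $r$ and points $v$ and $w=v+(b-a)(e_i-e_j)$ of $\Delta_n$. Choose a real vector $z$ with positive coordinates summing to $1$, such that $z_i>a$ and $z_j>b$. Then $z+(w-v)$ also has positive coordinates. Using the maximum norm, choose $\eta>0$ such that:

- all points within $\eta$ of the segment $[v,z]$, or of its translate by $w-v$, have all coordinates greater than $\eta$;
- all points within $\eta$ of $z$ have $i$-th coordinate greater than $a$ and $j$-th coordinate greater than $b$.

Take distinct $a^*,b^*<\eta/(n+1)$ with $P(a^*,b^*)$, and let $\delta=|a^*-b^*|$. No $\delta$-step from a point of $\Delta_n$ with all coordinates greater than $\eta$ changes $r$.

Mark points along $[v,z]$, from $v$ to $z$, with consecutive distances at most $\delta$. Replace each by a point of $v+\delta\Lambda$ within distance $n\delta$, keeping $v$ itself. This is done by rounding $n-1$ coordinates and adjusting the last. Join consecutive points by box walks.

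The resulting walk stays within $(n+1)\delta<\eta$ of the segment, and ends at a point $v^*$ within $\eta$ of $z$. So $r(v)=r(v^*)$. The translated walk gives $r(w)=r(v^*+w-v)$. Finally, $P(a,b)$ gives $r(v^*)=r(v^*+w-v)$. This proves the claim.

*The group of periods.* By the claim there are arbitrarily small positive periods. Fix one, $\delta$, that is less than $1/(2n)$ for the arity $n$ of every table.

Let $\Pi_n=\{v\in H^n:\sum_iv_i=1\}$. For any index $j$, each point of $\Pi_n$ is congruent modulo $\delta\Lambda$ to one whose other coordinates lie in $(0,\delta]$. This representative lies in $\Delta_n$, and its $j$-th coordinate exceeds $1/2$. By box walks, a table agrees on congruent points of $\Delta_n$. So each table $r$ extends uniquely to a $\delta\Lambda$-invariant function $\tilde r$ on $\Pi_n$.

Let $K$ be the set of $d\in H$ such that no $d$-step changes any $\tilde r$. It is a subgroup of $H$. It contains every period $d$ with $0<d<1/2$. To check the step $d(e_i-e_j)$, pass to the representative just described; then both ends of the step lie in $\Delta_n$. In particular, $K$ has arbitrarily small positive elements.

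For $s\ge0$, let $g_s$ be the positive generator of $K\cap2^{-s}\mathbb Z$. Then $g_s\in g_{s+1}\mathbb Z$ and $2g_{s+1}\in g_s\mathbb Z$, so $g_s/g_{s+1}\in\{1,2\}$. Also $g_s\to0$. Hence $K=mH$, where $m$ is the odd part of $g_0$.

If $v,w\in\Delta_n$ and $v-w\in K^n$, then $v-w=\sum_{i<n}(v_i-w_i)(e_i-e_n)$, so $\tilde r(v)=\tilde r(w)$. This is part 1.

For part 2, take $\varepsilon=1/2$. If $a,b<1/2$ and $P(a,b)$, then $b-a$ is a period of absolute value less than $1/2$, so it lies in $K$. The converse follows from part 1. ∎

### Proof of Theorem 15

Take $m$ and $\varepsilon$ from Lemma 13.

*Odd $m$.* By part 1 of that lemma, each relation of $\mathcal M$ depends only on the quantifier-free type in $\mathcal B_m$, so it is 0-definable there. By Lemmas 4 and 5, $\mathcal M$ is $\omega$-categorical and both problems are decidable.

By Lemma 14, the residue predicates are invariant under $\operatorname{Aut}(\mathcal M)$. By the Ryll-Nardzewski theorem they are 0-definable in $\mathcal M$. Uniqueness of $m$ also follows from Lemma 14.

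*The case $m=0$.* Fix disjoint cells $b_1,b_2,b_3,b_4$ of measure less than $\varepsilon$, and put
$$\mathit{Half}(u,v):=0<v<u\wedge\sigma(v,uv').$$
For $u\le b_i$, this holds iff $0<v<u$ and $\mu(v)=\mu(u)/2$.

We reduce from the following $\Sigma^1_1$-hard problem of Alur and Henzinger [2]: does a given nondeterministic two-counter machine, started with zero counters, have a run that visits its initial state $q_0$ infinitely often?

An element $x$ codes a configuration as follows.

- Counter $i\in\{1,2\}$ has value $n$ if $\mu(xb_i)=2^{-n}\mu(b_i)$.
- The part $xb_3$ is a clock.
- With the states numbered from $0$, the state is $q$ if $\mu(xb_4)=2^{-q}\mu(b_4)$. For each fixed $q$ this is first-order, by a chain of $q$ halvings from $b_4$ to $xb_4$.

Let $\phi(x,y)$ be the disjunction, over all transitions, of the following conditions.

- The states of $x$ and $y$ are the source and target of the transition.
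- An increment of counter $i$ requires $\mathit{Half}(xb_i,yb_i)$.
- A decrement requires $\mathit{Half}(yb_i,xb_i)$.
- A zero test requires $xb_i=yb_i=b_i$.
- An untouched counter requires $xb_i=yb_i$.
- If the source is $q_0$, then $yb_3\ne0$. Otherwise $\mathit{Half}(yb_3,xb_3)$.

The specification says that $Y_0$ has state $q_0$ and zero counters, and that $\phi(Y_{t-1},Y_t)$ holds for all $t\ge1$.

A satisfying stream codes a run. The clock is nonzero after the first step, and its measure doubles at every step whose source is not $q_0$. Since this measure is bounded, the run visits $q_0$ infinitely often.

Conversely, take such a run. At each visit to $q_0$, set the clock to measure $2^{-k}\mu(b_3)$, where $k$ is the number of steps until the next visit. By (S), all required halvings and doublings can be carried out.

Without inputs, realizability is satisfiability, so both are $\Sigma^1_1$-hard. In particular the two cases exclude each other. The formula promised in Remark 16 is $y\le b_3\wedge\mathit{Half}(y,x)$. ∎

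### Proof of Theorem 18

Let $\chi_1,\chi_2,\dots$ be the enumeration. Each sentence comes after those quoted in it. We define the elements $[\![\chi_n]\!]$ in order, maintaining the following invariant. For every conjunction $\theta=\pm\chi_1\wedge\dots\wedge\pm\chi_n$, the corresponding minterm of $[\![\chi_1]\!],\dots,[\![\chi_n]\!]$ is a cell if $\theta$ is satisfiable, and is $0$ otherwise. For $n=0$ this minterm is the cell $1$.

At stage $n+1$, all constants in $\chi_1,\dots,\chi_{n+1}$ already have values. Only finitely many moduli occur, so these sentences translate into specifications over one $\mathcal B_m$. By Lemmas 4 and 5, satisfiability of their Boolean combinations is decidable.

For each satisfiable $\theta$, with cell $a_w$, define the part of $[\![\chi_{n+1}]\!]$ below $a_w$ to be:

- $a_w$, if $\theta$ implies $\chi_{n+1}$;
- $0$, if $\theta$ implies $\neg\chi_{n+1}$;
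- $a_{w1}$, otherwise.

This preserves the invariant. The invariant implies that a Boolean combination of sentences is satisfiable iff the same combination of their values is nonzero. So the map induces an embedding of the LTA into $\mathcal B$.

Each satisfiable $\theta$ is eventually cut, since it does not decide the sentence $s_0=0$ for a stream $s$ that does not occur in it. By induction on $|w|$, every cell $a_w$ is therefore in the image, and the embedding is onto. Each cut halves a cell, so $\mu$ corresponds to the fair-coin measure of the enumeration.

Finally, the values of the constants in any sentence are computable, and Lemmas 4 and 5 decide its satisfiability and realizability. ∎
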